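# SHORT PROOFS FOR FIXED-BUDGET TARGET-TIME BEST-ARM IDENTIFICATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Target-time best-arm identification (BAI) asks which of $K$ arms is best at one given time, although repeated pulls return rewards from increasingly distant times. Baby, Wang and Pyati (2026) proved that their algorithm `SignCount-SH` finds an $\epsilon$-optimal arm with probability at least $1-\delta$ once the budget reaches $4H\log_2K$, where $H$ measures the complexity of the instance. They also gave a lower bound that matches up to polylogarithmic factors. We give simpler, self-contained proofs of both theorems. The upper bound follows from one count in one epoch, which replaces a two-stage induction. The lower bound follows from counting the arms that a policy can afford to sample deeply. Both proofs yield stronger statements, and a variant of the second shows that `SignCount-SH` is minimax optimal up to a universal constant.

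## 1 INTRODUCTION

In this paper, we revisit the budget needed for target-time BAI. Each arm carries a stream of noisy rewards whose means may drift, and each pull reveals the next entry of that stream. After at most $B$ pulls, the learner must name an arm whose *first* mean is nearly the largest.

Baby et al. (2026), henceforth BWP, introduced this problem together with the algorithm `SignCount-SH` and a complexity measure $H$. Their main guarantee (BWP, Theorem 5) says that a budget of $4H\log_2K$ suffices. Their lower bound (BWP, Theorem 8) says that this is nearly necessary over the class of instances with $H\le h$. We know of no other proofs of these results.

Our contributions are as follows.

- We prove the guarantee with no induction and no case distinction between epochs (Theorem 3). The argument needs only the budget $2H\lceil\log_2K\rceil$, and it covers all $K$ and $B$ directly.
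- We prove the lower bound by an elementary count (Theorem 4). It implies BWP's statement and removes its logarithmic loss.
- As a by-product, we show that the minimax budget has order exactly $h\log K$ (Theorem 6). The two main proofs do not depend on this extension.

**Notes on technical novelty.** BWP follow a good arm through all epochs. They show by contradiction that it survives while the active set is large, and they use a second invariant once the active set is small. We look only at the epoch in which that arm is eliminated. If the output is bad, the number of bad survivors of this epoch is a valid index in the maximum defining $H$, and that single term already exceeds $B/(2\lceil\log_2K\rceil)$. The preliminary observations on concentration and scores are BWP's, and we reprove them in a few lines.

For the lower bound, BWP plant a weak, persistent signal. They must then invert the confidence radius in both directions, tune the signal to $h$, and control the KL divergence of an adaptive transcript. We plant a signal that starts after a chosen delay. The complexity can then be read off exactly, and the only distributional estimate concerns one Gaussian observation.

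Appendix A discusses related work and the origins of the ideas we use.

## 2 SETTING

This section recalls the model of BWP.

- There are $K\ge2$ arms. The $t$-th pull of arm $a$ returns $Y_{a,t}=\mu_a(t)+\xi_{a,t}$, for $t=1,2,\dots$. An instance $\theta$ specifies the means in advance.
- A policy, possibly adaptive and randomized, makes at most $B$ pulls and recommends an arm $\widehat i$. We write $N_a$ for its number of pulls of arm $a$.
- The gap of arm $a$ is $\Delta_a=\max_b\mu_b(1)-\mu_a(1)$, and the simple regret is $r_B=\Delta_{\widehat i}$.

**Assumptions.** The noise variables are independent, centered and $\sigma$-sub-Gaussian, with $\sigma$ known. We fix $\delta\in(0,1)$ and $\epsilon\ge0$. Arms in $\mathcal G=\{a:\Delta_a\le\epsilon\}$ are *good*, and the others are *bad*.

## 3 MAIN RESULTS

We describe the algorithm first, and then state the upper and lower bounds. Complete proofs are in Appendix B.

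### 3.1 ALGORITHM

For $j\ge0$, put

$$
\widehat\Gamma_{a,b}(j)=2^{-j}\sum_{t\le 2^j}(Y_{a,t}-Y_{b,t}),\qquad
q_j=2\sigma\sqrt{\frac{2}{2^j}\log\frac{\pi^2K(j+1)^2}{3\delta}} .
$$

**`Multi-Resolution-Duel` (BWP).** Given $T$ observations of each of the arms $a$ and $b$, find the least $j$ with $2^j\le T$ and $|\widehat\Gamma_{a,b}(j)|>2q_j$. Set $W_{a,b}=1$ if $\widehat\Gamma_{a,b}(j)$ is positive and $W_{a,b}=0$ if it is negative. If there is no such $j$, set $W_{a,b}=1/2$. In all cases $W_{b,a}=1-W_{a,b}$.

**`SignCount-SH` (BWP).** Start with all arms active and run $L=\lceil\log_2K\rceil$ epochs. An epoch with $n$ active arms has three steps.

1. Pull each active arm $\lfloor B/(Ln)\rfloor$ more times. The *depth* $T$ of the epoch is the total number of pulls that each active arm has now received.
2. Give each active arm the score $C_a=\sum_{b\text{ active}}W_{a,b}$, using duels at depth $T$.
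3. Keep the $\lceil n/2\rceil$ arms with the highest scores, breaking ties arbitrarily.

The last remaining arm is recommended. Our scores include the self-duel $W_{a,a}=1/2$, which does not affect the ranking.

### 3.2 ANALYSIS OF SIMPLE REGRET

Write $\Gamma_{a,b}(j)=\mathbb E\,\widehat\Gamma_{a,b}(j)$.

**Definition 1.** *If $\mu_a(1)>\mu_b(1)$, the resolving depth $\tau_{a,b}$ is the least $2^j$ such that*

$$
\Gamma_{a,b}(j)>3q_j\qquad\text{and}\qquad\Gamma_{a,b}(r)>-q_r\ \text{ for all } r<j .
$$

*If there is no such $j$, or if $\mu_a(1)\le\mu_b(1)$, set $\tau_{a,b}=\infty$. The ranking depth of a good arm $g$ over a bad arm $a$ is*

$$
\rho_{g,a}=\max_{b\in[K]}\ \min\{\tau_{g,b},\tau_{b,a}\}.
$$

This is exactly BWP's ranking depth. The infinite values discard the comparisons that they exclude, and the terms $b=g$ and $b=a$ both equal $\tau_{g,a}$.

**Definition 2.** *Let $\rho_{g,[m]}$ be the $m$-th largest value of $\rho_{g,a}$ over the bad arms $a$. The complexity, denoted $H^{(\delta)}_{\rm NS}(\theta,\epsilon)$ by BWP, is*

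$$
H(\theta)=\min_{g\in\mathcal G}\ \max_{1\le m\le K-|\mathcal G|}(|\mathcal G|+m)\,\rho_{g,[m]}, \tag{1}
$$

*with $H(\theta)=0$ when every arm is good.*

**Theorem 3.** *If $B\ge2\lceil\log_2K\rceil\,H(\theta)$, then `SignCount-SH` satisfies $r_B\le\epsilon$ with probability at least $1-\delta$.*

Since $2\lceil\log_2K\rceil\le4\log_2K$, this contains Theorem 5 of BWP.

*Proof sketch.* Suppose that the output is bad, and consider the epoch that eliminates the minimizer $g$ in (1). Some number $m\ge1$ of bad arms survive it, and $|\mathcal G|+m\ge n/2$. On a concentration event, each of them has ranking depth above $B/(Ln)$. Multiplying the two bounds gives $H(\theta)>B/(2L)$. □

We turn to the necessary budget. In the rest of this section, as in Theorem 8 of BWP, the noise is $\mathcal N(0,\sigma^2)$ and

$$
K\ge8,\qquad 0<\delta\le1/4,\qquad 0<\epsilon\le\sigma/8 .
$$

**Theorem 4.** *Let $h\ge2K$ and $B\le h/16$. For every policy there is an instance $\theta$ with $h/2<H(\theta)\le h$ and $\mathbb P_\theta(r_B>\epsilon)\ge1/2$.*

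**Corollary 5** (Recovery of Theorem 8 of BWP)**.** *Let $c=1/16$, $C\ge1$ and $x=\sigma^2/(4\epsilon^2)$. Suppose that*

$$
h\ge CKx\big[\log(eK/\delta)+\log\log(e^e+x)\big] \tag{2}
$$

*and*

$$
B\le c\,h\,\frac{\log(1/\delta)}{\log(eK/\delta)+\log\log(e^e+h/K)} . \tag{3}
$$

*Then every policy has $\mathbb P_\theta(r_B>\epsilon)>\delta$ on some instance with $ch\le H(\theta)\le h$.*

Indeed, $x\ge16$, so (2) gives $h\ge2K$. The fraction in (3) is at most one, so Theorem 4 applies.

Giving each arm its own delay closes the remaining gap.

**Theorem 6.** *Let $h\ge4K$ and $B\le h\lfloor\log_2K\rfloor/32$. For every policy there is an instance $\theta$ with $h/3<H(\theta)\le h$ and $\mathbb P_\theta(r_B>\epsilon)>1/4$.*

**Remark 7.** The hard instances do not need large rewards. Under (2) with a sufficiently large universal $C$, all their means lie in $[-2\epsilon,2\epsilon]$ (Appendix B.3). They do use a late change in the means, whereas BWP's instances are constant after the first observation. Their construction therefore remains informative for that narrower class.

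## 4 CONCLUSION

Both main theorems of target-time BAI reduce to counting: the bad survivors of one epoch for the upper bound, and the deeply sampled arms for the lower bound. The same counts place the minimax budget over $\{H\le h\}$ between $h\lfloor\log_2K\rfloor/32$ and $2h\lceil\log_2K\rceil$, up to integer rounding. We have not determined the best constant.

## REFERENCES

Jean-Yves Audibert, Sébastien Bubeck, and Rémi Munos. Best arm identification in multi-armed bandits. In *COLT*, 2010.

Dheeraj Baby, Yu-Xiang Wang, and Rohit Pyati. Fixed-budget target-time best-arm identification in temporally evolving bandits. arXiv:2612.45596, 2026. Our comparisons of proofs refer to Appendix C of the manuscript version. Theorems 5 and 8 have the same numbers in both versions.

Jasmin Brandt, Viktor Bengs, Björn Haddenhorst, and Eyke Hüllermeier. Finding optimal arms in non-stochastic combinatorial bandits with semi-bandit feedback and finite budget. arXiv:2202.04487, 2022.

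Alexandra Carpentier and Andrea Locatelli. Tight (lower) bounds for the fixed budget best arm identification bandit problem. In *COLT*, 2016.

Kevin Jamieson and Ameet Talwalkar. Non-stochastic best arm identification and hyperparameter optimization. In *AISTATS*, 2016.

Zohar Karnin, Tomer Koren, and Oren Somekh. Almost optimal exploration in multi-armed bandits. In *ICML*, 2013.

Nicholas R. Miller. A new solution set for tournaments and majority voting. *American Journal of Political Science*, 24(1):68–96, 1980.

Marco Mussi, Alessandro Montenegro, Francesco Trovò, Marcello Restelli, and Alberto Maria Metelli. Best arm identification for stochastic rising bandits. In *ICML*, 2024.

Yao Zhao, Connor Stephens, Csaba Szepesvári, and Kwang-Sung Jun. Revisiting simple regret: Fast rates for returning a good arm. In *ICML*, 2023.

## A RELATED WORK

The closest work is BWP, to whom the model, the algorithm and the complexity measure are due. Three other lines of work supply ideas, although our proofs invoke none of their results.

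**Analyses of halving.** Sequential Halving is due to Karnin et al. (2013), and Zhao et al. (2023) study its $\epsilon$-good guarantees for stationary rewards. Examining the phase in which the best arm is dropped is a standard device (Audibert et al., 2010). Jamieson & Talwalkar (2016, Theorem 1) give a deterministic analysis for exact identification with the same prefactor $2\lceil\log_2K\rceil$, and Brandt et al. (2022) extend that approach to set-valued queries. Our count is of this kind. The difference is that the tracked arm may be eliminated in a successful run, so we use the bad output to obtain a valid index in (1).

**Tournament scores.** The score $C_a$ is a Copeland score. BWP's ranking depth ensures that $g$ beats $a$ and does at least as well against every opponent. This is a version of the covering relation of Miller (1980), and it is classical that covering forces a strictly larger Copeland score.

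**Fixed-budget lower bounds.** Comparing with an all-zero instance and selecting a neglected arm is standard, and BWP do so too. Instances that agree until an arm has been pulled often enough appear in lower bounds for rising bandits (Mussi et al., 2024). Theorem 6 combines such delays with the arm-flipping construction and weighted pigeonhole argument of Carpentier & Locatelli (2016).

## B OMITTED PROOFS

### B.1 UPPER BOUND ANALYSIS

*Proof of Theorem 3.* **Concentration.** For each arm $a$ and each $j\ge0$, the sub-Gaussian tail bound gives

$$
\mathbb P\Big(\Big|2^{-j}\sum_{t\le2^j}\xi_{a,t}\Big|>\frac{q_j}2\Big)\le2e^{-2^jq_j^2/(8\sigma^2)}=\frac{6\delta}{\pi^2K(j+1)^2}.
$$

These bounds sum to $\delta$. Hence, with probability at least $1-\delta$, we have $|\widehat\Gamma_{a,b}(j)-\Gamma_{a,b}(j)|\le q_j$ for all $a,b,j$. We work on this event.

**Scores.** Consider an epoch of depth $T$. If $\tau_{a,b}=2^j\le T$, then $\widehat\Gamma_{a,b}(j)>2q_j$ and $\widehat\Gamma_{a,b}(r)>-2q_r$ for all $r<j$, so $W_{a,b}=1$.

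Now let a good arm $g$ and a bad arm $a$ be active, with $\rho_{g,a}\le T$. Every active $b$ then has $W_{g,b}=1$ or $W_{a,b}=0$, so $W_{g,b}\ge W_{a,b}$. The inequality is strict at $b=a$, because $W_{a,a}=1/2$. Summing over $b$ shows that

$$
\rho_{g,a}\le T\quad\Longrightarrow\quad C_g>C_a. \tag{4}
$$

**The count.** Suppose that the output is bad. Then the minimizer $g$ in (1) is eliminated in some epoch, say with $n$ active arms and depth $T$. Let $m$ be the number of bad arms that survive this epoch. The output is one of them, so $m\ge1$. All other survivors are good, so $|\mathcal G|+m\ge n/2$.

Each bad survivor scores at least $C_g$, so by (4) its ranking depth is at least $T+1>B/(Ln)$. Therefore

$$
H(\theta)\ \ge\ (|\mathcal G|+m)\,\rho_{g,[m]}\ >\ \frac n2\cdot\frac{B}{Ln}\ =\ \frac B{2L},
$$

which contradicts $B\ge2L\,H(\theta)$. □

### B.2 LOWER BOUND ANALYSIS

**Intuition for the lower bound.** The best arm looks almost like the others during its first $w$ pulls and becomes conspicuous during the next $w$. The complexity is then $2Kw$. A policy with a much smaller budget leaves most arms before anything can happen.

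*Proof of Theorem 4.* **Hard family.** Choose $w=2^{j-1}$, with $j\ge1$, such that $h/2<2Kw\le h$. For $i\in[K]$, let $\theta_i$ have

$$
\mu_i(1)=2\epsilon,\qquad\mu_i(t)=6q_j\quad(t>w),
$$

and all other means zero. Arm $i$ is the only good arm.

Let $a\ne i$. For $r<j$ we have $\Gamma_{i,a}(r)=2\epsilon/2^r\in(0,q_r)$, because $q_r\ge\sigma/2^r$. Also $\Gamma_{i,a}(j)=2\epsilon/2^j+3q_j>3q_j$. Thus $\tau_{i,a}=2w$. All other resolving depths are infinite, so $\rho_{i,a}=2w$ and

$$
H(\theta_i)=2Kw\in(h/2,h].
$$

**The count.** Let $F_i=\{N_i\le w,\ \widehat i\ne i\}$. Since $B\le h/16<Kw/4$, any run pulls fewer than $K/4$ arms more than $w$ times. It recommends only one arm, so at least $3K/4-1\ge5K/8$ of the events $F_i$ occur. Taking expectations under the all-zero instance $\theta_0$, we find an $i$ with $\mathbb P_{\theta_0}(F_i)\ge5/8$.

**Changing the instance.** The event $F_i$ does not depend on the entries $Y_{i,t}$ with $t>w$, since it has already failed when the policy first requests one. The remaining entries and the policy's random seed are independent. Their laws under $\theta_0$ and $\theta_i$ agree, except for that of $Y_{i,1}$. With $Z$ standard normal, it follows that

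$$
|\mathbb P_{\theta_i}(F_i)-\mathbb P_{\theta_0}(F_i)|
\le\mathrm{TV}\big(\mathcal N(0,\sigma^2),\mathcal N(2\epsilon,\sigma^2)\big)
=\mathbb P\Big(|Z|\le\frac\epsilon\sigma\Big)\le\frac\epsilon\sigma\le\frac18. \tag{5}
$$

Hence $\mathbb P_{\theta_i}(r_B>\epsilon)\ge\mathbb P_{\theta_i}(F_i)\ge1/2$. □

This completes the proofs of both theorems of BWP.

### B.3 EXTENSIONS

*Proof of Theorem 6.* **Hard family.** For $a\in[K]$, choose $w_a=2^{j_a-1}$, with $j_a\ge1$, such that $h/2<2(a+1)w_a\le h$. Then $w_1\ge\dots\ge w_K$. Put $\eta=6\max_aq_{j_a}$. The reference instance $\theta_0$ now has

$$
\mu_a(1)=-a\epsilon/K,\qquad\mu_a(t)=0\quad(1<t\le w_a),\qquad\mu_a(t)=-\eta\quad(t>w_a).
$$

Obtain $\theta_i$ from it by setting $\mu_i(1)=\epsilon$ and $\mu_i(t)=\eta$ for $t>w_i$. Arm $i$ is the only good arm of $\theta_i$.

Suppose that the difference between two mean streams lies in $(0,2\epsilon]$ at $t=1$, vanishes for $1<t\le w_a$, and is at least $\eta$ for $w_a<t\le2w_a$. The calculation in B.2 shows that the pair has resolving depth $2w_a$. For $a,b\ne i$, this gives

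$$
\tau_{i,a}=2\min\{w_i,w_a\},\qquad\tau_{b,a}=2w_a\ \text{ whenever } w_b>w_a .
$$

The second formula uses that $w_b>w_a$ forces $b<a$ and $w_b\ge2w_a$.

In the maximum defining $\rho_{i,a}$, apply the first formula if $b=i$ or $w_b\le w_a$, and the second otherwise. This yields

$$
2\min\{w_i,w_a\}\le\rho_{i,a}\le2w_a .
$$

Any $m$ bad arms include one of index at least $m$, so $\rho_{i,[m]}\le2w_m$ and $H(\theta_i)\le h$. With $s=\max\{i,2\}$, the $s-1$ bad arms in $[s]$ have ranking depth at least $2w_s$. Hence $H(\theta_i)\ge2sw_s>h/3$.

**The count.** Let $R=\lfloor\log_2K\rfloor\ge3$ and $D=\sum_aw_a$. For $1\le r\le R$, each of the $2^{r-1}$ indices $a\in[2^{r-1},2^r)$ has $w_a\ge w_{2^r-1}=w_1/2^{r-1}$. Thus $D\ge Rw_1>Rh/8$.

Put $F_i=\{N_i\le w_i,\ \widehat i\ne i\}$. Every run satisfies $\sum_iw_i\mathbf 1_{F_i^c}\le B+w_1$, so some $i$ has

$$
\mathbb P_{\theta_0}(F_i^c)\le\frac{B+w_1}{D}\le\frac14+\frac13 .
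$$

Apart from the entries of arm $i$ beyond depth $w_i$, the instances $\theta_0$ and $\theta_i$ differ only in $\mu_i(1)$, and by at most $2\epsilon$. So (5) applies, and

$$
\mathbb P_{\theta_i}(r_B>\epsilon)\ge1-\frac14-\frac13-\frac18=\frac7{24}>\frac14 . \qquad\square
$$

*Proof of the bound in Remark 7.* Both families use amplitudes $6q_j$ with $2^j>h/(4K)$. Let $\Lambda\ge1$ be the bracket in (2) and write $2^j=xu$, so that $u>C\Lambda/4$. For $C\ge4$ we have $j+1=\log_2(2xu)\le4u\log x$. Consequently

$$
\Big(\frac{6q_j}{2\epsilon}\Big)^2=\frac{288}{u}\log\frac{\pi^2K(j+1)^2}{3\delta}
\le\frac{288\,(4\Lambda+2\log u)}{u}
\le288\Big(\frac{16}C+\frac{2\log u}{u}\Big).
$$

Since $u>C/4$, the right side is at most one for a sufficiently large universal $C$. □
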